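\documentclass[aps,pre,reprint,longbibliography]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bF}{\mathbb F}
\newcommand{\bP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\dd}{{\rm d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The collision times of a periodic hard-sphere gas almost surely
determine its motion up to similarity}
\author{Claude}
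\date{Autonomous unpublished manuscript}

\begin{abstract}
The total collision count of a gas tells when collisions occur. It does not
tell where they occur or which particles take part. We study how much of the
mechanical state survives in this record. Our gases consist of at least three
hard spheres, with a common diameter and arbitrary masses, in a flat periodic
box of dimension at least two whose periods exceed two diameters. Any density
at which the spheres fit without touching is allowed. For any two such gases
we prove that, outside null sets of initial states, equality of the exact
collision times forces equality of the dimension, the particle number and the
mass ratios. The two motions, seen from their centers of mass, then agree up
to relabeling, an orthogonal map and a change of length unit. If the gas and a
bound on its energy are known, a finite observation window suffices, although
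we do not bound its length. The past of the total count almost surely
determines its future, so this count has no conditional intensity. The proof
recovers the Poisson bracket from the collision times and reads the geometry
from the Hamiltonian flows that they generate. It does not use ergodicity.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}

Suppose that a detector clicks whenever two particles of a gas collide. Its
output is an increasing sequence \(t_1<t_2<\cdots\), with no positions,
velocities or particle labels attached. Such a sequence is usually treated as
a coarse statistic of the motion. Visco, van Wijland and Trizac
\cite{Visco} calculated fluctuations of collision numbers in kinetic theory.
Hern\'andez Ru\'iz \cite{Source} asked how much of the dependence between
collisions can be captured by a model of times and pair labels alone. He
showed that positive Hawkes processes \cite{Hawkes} cannot match the first
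Sonine cumulants of \cite{Visco}, and proposed models with a latent state or
with inhibition. Behind the choice of model lies a question about the
mechanical system. How much information is lost when a trajectory is replaced
by its collision record?

We prove that almost surely nothing is lost apart from symmetries, even after
the labels have been erased. Consider two gases, each made of at least three
spheres of one diameter in a periodic box of dimension at least two, with
periods longer than two diameters. Their dimensions, particle numbers, masses,
diameters and boxes may differ. Outside null sets of initial states, two
trajectories with the same exact collision times are similar: one is a rotated
or reflected, rescaled and relabeled copy of the other in the center of mass
frame. Thus the clicks determine which pair produced each of them. They also
determine the group of periods of the box that chains of collisions wind
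around. This group has finite index in the period lattice. For identical
spheres in a cubic box of side \(L>Na\), where \(N\) is their number and \(a\)
their diameter, it is the whole lattice.

The proof regards each collision time as a function of the initial state. It
has three steps. First, the times provide local coordinates on phase space.
Otherwise they would be constant along a curve, and analytic continuation
along that curve would contradict the convexity of the spheres. Second, the
times determine the symplectic form up to a constant factor. Two gases with
the same record therefore have the same Poisson brackets
\(\{t_k,t_{k'}\}\) in suitable mass units. Third, the Hamiltonian flow
generated by a collision time changes the normal speed at that collision and
keeps the point of contact fixed. The response of a neighboring collision time
traces a conic, and this conic gives the distance between the colliding
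spheres as a function of time. Brackets of these distances give all the
coordinates.

Reconstruction from event times has been studied in connection with Takens'
embedding theorem \cite{Takens,Sauer,HeggerKantz}. Those embedding results
concern smooth systems under genericity assumptions on the dynamics or the
observable, and they give a copy of the dynamics in unknown coordinates. Here
the dynamics and the observable are prescribed, both have singularities, and
the Euclidean geometry is recovered. Inverse theorems for billiards recover
certain tables from the marked lengths of periodic orbits \cite{DKL}, from
travelling times with known endpoints \cite{NoakesStoyanov}, or from labeled
bounce sequences \cite{DELS}. Our data are the unlabeled times of one
trajectory of a many-particle system.

Several ingredients come from earlier work. Algebraic methods entered the
theory of hard spheres with Sim\'anyi and Sz\'asz \cite{SS1999}.
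Lemma~\ref{lem:neutral} below is the geometric part of Sim\'anyi's
hyperbolicity theorem \cite{Simanyi2002}. We include a proof along the lines
of \cite{SS2000,Simanyi2002}, because the published statement assumes a
connected configuration space. Convexity of the distance between trajectories
with the same collision sequence underlies \cite{BFK}. The invariance of the
contact form under a conjugacy is familiar from the rigidity of geodesic flows
\cite{Otal,Croke}. Generic points and Whitney's theorems on graphs are used in
a related way to recover point configurations from unlabeled distances
\cite{BoutinKemper,GTT}.

Section~\ref{sec:model} defines the model and states the main theorem.
Sections~\ref{sec:local}--\ref{sec:geometry} carry out the three steps for
records observed on the whole time axis. Section~\ref{sec:consequences}
completes the proof for half-lines, treats finite windows, and draws the
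consequences for point process models. Section~\ref{sec:conclusion}
summarizes what remains open.

\section{Collision records and the reconstruction theorem}\label{sec:model}

\subsection{Hard spheres as a billiard}

A \emph{gas} \(\cG\) consists of a dimension \(d\geq2\), a number
\(N\geq3\), masses \(m_1,\ldots,m_N>0\), a diameter \(a>0\), and a lattice
\(\Lambda\subset\bR^d\) of full rank whose nonzero vectors are longer than
\(2a\). The spheres move in \(\bR^d/\Lambda\). We lift their centers to
\(\bR^d\) and use the center of mass frame. Positions and velocities then
belong to the Euclidean space
\[
\begin{gathered}
 Z=\Big\{u\in(\bR^d)^N:\sum_im_iu_i=0\Big\},\\
 \ip{u}{u'}=\sum_im_i\,u_i\cdot u_i',
\end{gathered}
\]
of dimension \(D=d(N-1)\). Gradients and norms on \(Z\) refer to this inner
product. Changes of the lifts act by a lattice \(\Gamma\) of translations of
\(Z\).

A \emph{wall} is a triple \(c=(i,j,\ell)\), with \(i\neq j\) and
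\emph{offset} \(\ell\in\Lambda\). We identify it with \((j,i,-\ell)\). Put
\[
\begin{gathered}
 R_c(q)=\tfrac12\mu_{ij}|q_i-q_j-\ell|^2,\\
 \mu_{ij}=\frac{m_im_j}{m_i+m_j},\qquad \rho_c=a\sqrt{\mu_{ij}}.
\end{gathered}
\]
Contact occurs on the cylinder \(2R_c=\rho_c^2\). The Hessian of \(R_c\) is
the orthogonal projector \(P_c\) onto the \(d\)-dimensional space
\[
 E_{ij}=\{u\in Z:u_r=0\text{ for }r\neq i,j\}.
\]
Its kernel is \(\{u_i=u_j\}\). Moreover, \(\nabla R_c\in E_{ij}\) and
\(|\nabla R_c|^2=2R_c\). For a unit vector \(n\in E_{i'j'}\),
\begin{equation}\label{eq:angles}
 |P_cn|^2=
 \begin{cases}
 1,&\{i',j'\}=\{i,j\},\\
 \mu_{ij}\mu_{jr}/m_j^2,&\{i',j'\}=\{j,r\},\ r\neq i,\\
 0,&\{i',j'\}\cap\{i,j\}=\varnothing.
 \end{cases}
\end{equation}

The configuration space is
\(Q=\{q:2R_c(q)>\rho_c^2\text{ for all }c\}\). We assume that it is nonempty.
It need not be connected. The phase space is \(X=Q\times Z\), and the energy
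is \(H=|v|^2/2\). A point \(x=(q,v)\in X\) is \emph{regular} if its motion is
defined for all times, its contacts are locally finite, and each contact is
transversal and involves one wall. Lebesgue almost every point is regular,
and the flow \(\phi_t\) preserves Lebesgue measure \cite{Alexander,CIP}. It
therefore preserves the equilibrium probability
\(\bP\propto e^{-H}\dd q\,\dd v\) on \(X/\Gamma\).

Number the collision times so that \(\cdots<t_0<0<t_1<\cdots\). Let \(c_k\)
be the wall met at \(t_k\), and abbreviate its data by
\(R_k,\rho_k,P_k,E_k\). On \emph{flight} \(k\), which lasts from \(t_k\) to
\(t_{k+1}\), write \(q(t)=q^k+tv^k\). The collision rule is
\begin{equation}\label{eq:collision}
\begin{gathered}
 v^k=S_{n_k}v^{k-1}=v^{k-1}+2w_kn_k,\\
 n_k=\frac{\nabla R_k(q(t_k))}{\rho_k},\qquad
 w_k=-\ip{v^{k-1}}{n_k}>0,
\end{gathered}
\end{equation}
where \(S_n\) is the reflection in \(n^\perp\). A finite piece of a regular
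trajectory persists, with the same walls, under small changes of \(x\). Hence
\(t_k,q^k,v^k,n_k,w_k\) are germs of analytic functions at \(x\).

With \(p=q(t_k)\), we have \(q^k=p-t_kv^k\) and \(q^{k-1}=p-t_kv^{k-1}\).
Since \(\ip{n_k}{\dd p}=0\) and energy is conserved, the one-form
\[
 \theta=\ip{v^k}{\dd q^k}
\]
does not depend on \(k\). Thus every pair \((q^k,v^k)\) is a system of
canonical coordinates near \(x\), and any of them may be used to calculate
\[
 \{f,g\}=\ip{\nabla_qf}{\nabla_vg}-\ip{\nabla_vf}{\nabla_qg}.
\]

\subsection{Similar trajectories}

The \emph{collision graph} of a time interval has the particle labels as
vertices and the pairs that collide in that interval as edges. Suppose that
the graph of the whole trajectory of \(x\) is connected. Choose \(N-1\)
collisions whose pairs form a spanning tree, and choose the lifts so that
their offsets vanish. Let \(\Lambda_x\subset\Lambda\) be the group generated
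by the offsets of all collisions. It consists of the sums of offsets around
closed chains of collisions, so it does not depend on these choices. We call a
choice of lifts \emph{adapted} if all collision offsets belong to
\(\Lambda_x\). Lemma~\ref{lem:connected} shows that almost surely the graph is
connected and \(\Lambda_x\) has finite index in \(\Lambda\).

\begin{definition}[Similarity]\label{def:similar}
Let \(x\) and \(\tilde x\) be regular points of gases \(\cG\) and
\(\tilde\cG\), with connected collision graphs. They are \emph{similar} if
\(d=\tilde d\), \(N=\tilde N\), and the following holds after a relabeling and
a choice of adapted lifts. The ratio \(\tilde m_i/m_i\) does not depend on
\(i\), and for some \(\beta>0\) and some orthogonal map \(O\) of \(\bR^d\),
\[
 \tilde a=\beta a,\qquad
 \tilde\Lambda_{\tilde x}=\beta O\Lambda_x,\qquad
 \tilde q_i(t)=\beta Oq_i(t)
\]
for all \(i\) and all \(t\in\bR\).
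\end{definition}

Similar points have the same collision times. Our main result is the converse.

\begin{theorem}[Reconstruction from unlabeled times]\label{thm:main}
For any two gases \(\cG\) and \(\tilde\cG\), there are sets
\(X^*\subset X\) and \(\tilde X^*\subset\tilde X\) of full Lebesgue measure
with the following property. If \(x\in X^*\), \(\tilde x\in\tilde X^*\), and
\[
 t_k(x)=\tilde t_k(\tilde x)\quad\text{for all }k\geq1,
\]
then \(x\) and \(\tilde x\) are similar.
\end{theorem}

In particular, the equilibrium records of two gases have mutually singular
laws unless the gases have the same dimension, particle number and mass
ratios.

\begin{remark}[Scope]\label{rem:scope}
The exceptional sets may depend on both gases. The lattice \(\Lambda_x\) is
all that a record can reveal about the box: with adapted lifts, the same
motion is a hard-sphere trajectory in \(\bR^d/\Lambda_x\) and has the same
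collisions. The restriction \(N\geq3\) is needed, since the relative motion of
two spheres does not depend on their masses. The theorem also holds on
prescribed energy shells. Indeed, by Fubini's theorem almost every \((q,v)\)
on a shell satisfies \((q,sv)\in X^*\) for almost every \(s>0\), and a common
factor \(s\) preserves both equality of records and similarity.
\end{remark}

\section{Collision times as local coordinates}\label{sec:local}

\subsection{Times and walls determine a trajectory}

Call a regular point \emph{recurrently connected} if there is \(T>0\) such
that \([t,t+T]\) has a connected collision graph for a sequence
\(t\to+\infty\) and for a sequence \(t\to-\infty\).

\begin{lemma}[Convexity]\label{lem:convex}
Let \(q(t)\) be the trajectory of a recurrently connected point. Let
\(q'(t)\) be a continuous path in \(Z\) that is affine between the times
\(t_k\) and reflects from the outside of \(c_k\) at \(t_k\), for every
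\(k\in\bZ\). It may cross other walls. Then \(q'=q\).
\end{lemma}

\begin{proof}
Put \(z=q-q'\). During a flight, \(\ip{z}{\dot z}\) has derivative
\(|\dot z|^2\). At \(t_k\) we have \(P_kz=\rho_k(n_k-n_k')\), so
\(\ip{z}{\dot z}\) jumps by
\[
 2\ip{z}{w_kn_k-w_k'n_k'}=\frac{w_k+w_k'}{\rho_k}|P_kz|^2\geq0.
\]
Hence \(|z|^2\) is convex. When \(i\) and \(j\) collide,
\(|z_i-z_j|\leq2a\). Since \(\dot z\) is bounded and \(\sum_im_iz_i=0\), it
follows that \(z\) is uniformly bounded on the windows of length \(T\) with
connected graph. A convex function that is bounded along sequences tending to
both ends of \(\bR\) is constant. Thus \(\dot z=0\) and \(P_kz=0\) for all
\(k\). Connectedness makes all \(z_i\) equal, and hence zero.
\end{proof}

\begin{lemma}[Connectedness]\label{lem:connected}
Almost every \(x\) is recurrently connected, and \(\Lambda_x\) spans
\(\bR^d\).
\end{lemma}

\begin{proof}
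Split the labels into two nonempty groups. Let \(Y\) be the set of regular
points at which the groups never collide with each other. Fix \(x\in Y\). Add
\(u\in\bR^d\) to the velocities of the first group, return to the center of
mass frame, and let \(G\) be the set of \(u\) for which the new point belongs
to \(Y\). For \(u\in G\), each group moves as before, apart from a relative
translation by \(tu\). For \(i\) in the first group and \(j\) in the second,
\[
 \operatorname{dist}\big(q_i(t)-q_j(t)+tu,\Lambda\big)\geq a,
 \qquad u\in G,\ t>0.
\]
So \(G\) misses the open balls of radius \(a/t\) centered on a translate of
\(t^{-1}\Lambda\). As \(t\to\infty\), these fill a fixed positive fraction of
any given ball. Therefore \(G\) has no density point and is null. By Fubini's
theorem, \(Y\) is null. For almost every \(x\), some interval \([-T,T]\) with
integer \(T\) thus has a connected graph. Poincar\'e recurrence, in both time
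directions, proves the first assertion.

Now use adapted lifts, and suppose that \(e\neq0\) is orthogonal to
\(\Lambda_x\). Reflecting every center in \(e^\perp\) gives a path with the
same times and walls. Lemma~\ref{lem:convex} implies \(v_i\cdot e=0\) for all
\(i\). All velocities then lie in a proper subspace spanned by vectors of
\(\Lambda\). There are countably many such subspaces, so this happens on a
null set.
\end{proof}

\subsection{The rank of the record}

\begin{proposition}[Full rank]\label{prop:rank}
For almost every \(x\), the differentials \(\dd t_k(x)\), \(k\in\bZ\), span
the cotangent space of \(X\).
\end{proposition}

\begin{proof}
Suppose that their span has dimension \(r<2D\) on a set \(Y\) of positive
measure. We may assume that all points of \(Y\) are recurrently connected.
After a countable decomposition, we may also assume that \(Y\) lies in an
analytic coordinate box whose first \(r\) coordinates are collision times. Let
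\(s\) be the last coordinate. Then \(\partial_st_k=0\) on \(Y\) for every
\(k\). By Fubini's theorem, some coordinate line \(\gamma(s)\), \(s\in I\),
meets \(Y\) in a set of positive length. Discarding countably many parameters,
we obtain a nonempty set \(G\subset I\) without isolated points such that
\(\gamma(G)\subset Y\).

We prove the following by induction on \(k\geq0\). The first \(k\) positive
collision times and their walls are the same for all \(s\in G\), and flight
\(k\) is given on \(G\) by functions \((q^k(s),v^k(s))\) that are analytic on
the whole interval \(I\). For \(k=0\) these functions are \(\gamma(s)\).

Assume the statement for \(k\), and take \(s_0\in G\), with next collision
time \(\tau\) and next wall \(c\). The function \(t_{k+1}(\gamma(s))\) is
analytic near \(s_0\). Its derivative vanishes on \(G\), which accumulates at
\(s_0\), so it is constant near \(s_0\). Consequently
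\begin{equation}\label{eq:continuation}
 2R_c\big(q^k(s)+\tau v^k(s)\big)=\rho_c^2
\end{equation}
for \(s\in G\) near \(s_0\). By analyticity, \eqref{eq:continuation} holds on
all of \(I\). For any other \(s_1\in G\), the line of flight \(k\) therefore
touches \(c\) at time \(\tau\), and the next collision occurs no later than
\(\tau\). Exchanging \(s_0\) and \(s_1\) shows that the two times are equal.
Regularity then shows that the two walls are equal. For fixed \(\tau\) and
\(c\), rule \eqref{eq:collision} expresses flight \(k+1\) polynomially in
terms of flight \(k\). This completes the induction.

The same argument applies to negative times. All points of \(\gamma(G)\) thus
have the same times and walls, which contradicts Lemma~\ref{lem:convex}.
\end{proof}

\begin{corollary}[Observation windows]\label{cor:windows}
For almost every \(x\) and every sufficiently large integer \(T\), there is
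\(C\) such that
\begin{equation}\label{eq:observe}
 \frac{|\dd\phi_p\xi|}{C}\leq
 \max_{k:|t_k-p|\leq T}|\dd t_k(\xi)|\leq C|\dd\phi_p\xi|
\end{equation}
holds for all \(\xi\in T_xX\), at a set of integer times \(p\) of density
greater than \(1/2\) in each time direction. In particular, the \(\dd t_k\)
with \(k\geq1\) span the cotangent space, and so do those with \(k\leq0\).
\end{corollary}

\begin{proof}
Let \(Y_{T,C}\) be the set where \eqref{eq:observe} holds with \(p=0\). It
holds at time \(p\) exactly when \(\phi_px\in Y_{T,C}\). By
Proposition~\ref{prop:rank}, the sets \(\bigcup_CY_{T,C}\) increase to a set
of full measure as \(T\to\infty\). By Birkhoff's theorem, the density of
visits in either direction is the conditional probability of \(Y_{T,C}\) given
the \(\phi_1\)-invariant sets. Almost surely this tends to one when first
\(C\to\infty\) and then \(T\to\infty\).
\end{proof}

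\subsection{Generic points}

Fix the two gases. Let \(\bF\) be the countable field of real numbers that are
algebraic over the field generated by their masses, diameters and lattice
coordinates. A point \(x\) is \emph{generic} if the \(2D\) components of
\(q_i-q_N\) and \(v_i-v_N\), \(i<N\), are algebraically independent over
\(\bF\). Almost every point is generic. Let \(\cA_x\) be the ring of analytic
germs at \(x\) that are algebraic over the field of rational functions of
these coordinates with coefficients in \(\bF\). It is closed under partial
derivatives. Each collision time solves a quadratic equation, so for regular
\(x\) the ring \(\cA_x\) contains every \(t_k\) and the coordinates of every
flight.

\begin{lemma}[Values determine germs]\label{lem:generic}
Let \(x\) be generic.
\begin{enumerate}
\item[(a)] A germ \(f\in\cA_x\) with \(f(x)=0\) vanishes identically.
\item[(b)] For \(f_1,\ldots,f_r\in\cA_x\), the rank of their differentials at
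\(x\) equals the transcendence degree of \(\bF(f_1(x),\ldots,f_r(x))\) over
\(\bF\).
\end{enumerate}
\end{lemma}

\begin{proof}
A nonzero \(f\) satisfies an equation \(\sum_jb_jf^j=0\) with polynomial
coefficients over \(\bF\) and \(b_0\neq0\). Genericity gives \(b_0(x)\neq0\),
so \(f(x)\neq0\). This proves (a). Hence \(\cA_x\) is a field, and evaluation
at \(x\) embeds it in \(\bR\). The embedding preserves ranks and transcendence
degrees, and (b) is the Jacobian criterion in characteristic zero.
\end{proof}

We call \(x\) \emph{good} if it is generic and satisfies the conclusions of
Lemma~\ref{lem:connected} and Corollary~\ref{cor:windows}. Almost every point
of either gas is good.

\section{Recovery of the symplectic form}\label{sec:symplectic}

\subsection{Bounded solutions of the linearized motion}

Write \((\delta q(t),\delta v(t))=\dd\phi_t\xi\). Differentiating
\eqref{eq:collision}, and omitting the collision index, gives
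\begin{equation}\label{eq:linearized}
\begin{gathered}
 \delta t=\ip{n}{\delta q^-}/w,\qquad
 \rho\,\delta n=P(\delta q^-+v^-\delta t),\\
 \delta q^+=S_n\delta q^-,\\
 \delta v^+=S_n\delta v^-+2w\,\delta n-2\ip{\delta n}{v^-}n.
\end{gathered}
\end{equation}
For any \(u\in Z\), the last line implies
\begin{equation}\label{eq:pairing}
 \ip{S_nu}{\delta v^+}-\ip{u}{\delta v^-}
 =2\big\langle\delta n,\,wu+\ip{u}{n}v^-\big\rangle.
\end{equation}
Taking \(u=\delta q^-\) shows that \(\ip{\delta q}{\delta v}\) jumps by
\(2w\rho|\delta n|^2\). During flights its derivative is \(|\delta v|^2\).
Thus \(\ip{\delta q}{\delta v}\) is nondecreasing and \(|\delta q|^2\) is
convex.

\begin{lemma}[Neutral vectors, after Sim\'anyi]\label{lem:neutral}
Let \(x=(q,v)\) be good. If \(\dd\phi_t\xi\) is bounded along a sequence
\(t\to+\infty\) and along a sequence \(t\to-\infty\), then
\(\xi\in\bR(v,0)\).
\end{lemma}

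\begin{proof}
A \emph{history} of length \(m\) is a choice of \(v^0\in Z\) and of unit
vectors \(n_k\in E_k\), \(1\leq k\leq m\), where the spaces \(E_k\) are those
of \(x\). It defines \(v^k=S_{n_k}v^{k-1}\). When all
\(w_k=-\ip{v^{k-1}}{n_k}\) are nonzero, let \(\cN_m\) be the space of pairs
\((u^0,u^m)\) such that
\begin{equation}\label{eq:neutral}
 u^k=S_{n_k}u^{k-1},\qquad P_ku^{k-1}\in\bR P_kv^{k-1}
\end{equation}
for \(1\leq k\leq m\). The second condition is equivalent to
\(P_k(w_ku^{k-1}+\ip{u^{k-1}}{n_k}v^{k-1})=0\).

Under the hypothesis of the lemma, the convex function \(|\delta q|^2\) is
constant. Then \(\delta v=0\) and \(\delta n_k=0\) for all \(k\), so the
values of \(\delta q\) satisfy \eqref{eq:neutral}. Since
\((v^0,v^m)\in\cN_m\), it suffices to prove that \(\dim\cN_m\leq1\) for the
history of \(x\) and large \(m\).

Let \(\Psi_m\) send a history to \((v^0,v^m)\). In \eqref{eq:pairing}, the
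vector \(wu+\ip{u}{n}v^-\) is orthogonal to \(n\), and for histories
\(\delta n_k\) is arbitrary in \(E_k\cap n_k^\perp\). Hence \(\cN_m\) is the
annihilator of the image of \(\dd\Psi_m\) under the pairing
\(\ip{u^m}{\delta v^m}-\ip{u^0}{\delta v^0}\). The mechanical map
\(x\mapsto(v^0,v^m)\) factors through \(\Psi_m\). If its differential kills a
vector, then \(\ip{\delta q}{\delta v}\) vanishes on flights \(0\) and \(m\).
Monotonicity gives \(\delta v=0\) and \(\delta n_k=0\) in between, so this
kernel embeds in \(\cN_m\). The two differentials therefore have the same
image, of dimension \(2D-\dim\cN_m\).

Let \(\cV_m\) be the Zariski closure of the image of \(\Psi_m\). Spheres of
positive dimension have rational parametrizations, so \(\cV_m\) is irreducible
and defined over \(\bF\). We claim that for the history of \(x\),
\begin{enumerate}
\item[(i)] \(\dim\cN_m=2D-\dim\cV_m\), and
\item[(ii)] \((v^0,v^m)\) is a generic point of \(\cV_m\) over \(\bF\).
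\end{enumerate}
Both statements hold at every length for a reference history whose parameters
are algebraically independent over \(\bF\). They hold for \(x\) when \(m=0\).
Suppose that they hold for \(x\) at length \(m-1\). For each of the two
histories, \(\cN_{m-1}\) is then the annihilator of the tangent space of
\(\cV_{m-1}\) at a generic point \((v^0,v^{m-1})\). The space \(\cN_m\) is
isomorphic to its subspace defined by \(P_mu^{m-1}\wedge P_mv^{m-1}=0\). Two
generic points satisfy the same polynomial equations over \(\bF\), so these
subspaces have equal dimension. This proves (i) at length \(m\). The
mechanical map thus has rank \(\dim\cV_m\), and Lemma~\ref{lem:generic}(b)
gives (ii).

It remains to find \(\dim\cV_m\). Since \(d\geq2\), we can choose
\(n_m\perp v^{m-1}\), and so \(\cV_{m-1}\subset\cV_m\). This increasing chain
of irreducible varieties stabilizes at some \(\cV\). Let \(\Sigma\) be the
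closed set of unit vectors \(n\) with \((I\times S_n)\cV\subset\cV\). It
contains the unit sphere of \(E_{ij}\) whenever \(i\) and \(j\) collide at
arbitrarily late times. These pairs form a connected graph.

Suppose that \(\Sigma\) contains the unit spheres of two nonorthogonal spaces
\(E,E'\) of dimension at least two. The analytic function \(\ip{n}{n'}\) is
not constant on the connected product of these spheres. For a dense set of
pairs, the angle between \(n\) and \(n'\) is therefore an irrational multiple
of \(\pi\). Their reflections then generate a dense subgroup of the orthogonal
group of their plane, so \(\Sigma\) contains the unit circle of that plane. By
closedness, it contains the unit sphere of \(E+E'\). Adding the edges of the
connected graph one at a time shows that \(\Sigma\) is the unit sphere of
\(Z\). Thus \(\cV\) contains all pairs of vectors of equal length, and
\(\dim\cV\geq2D-1\). The lemma follows from (i).
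\end{proof}

\subsection{Equal records give a canonical transformation}

From here to the end of Sec.~\ref{sec:geometry}, let \(x\) and \(\tilde x\) be
good points of the two gases, with
\begin{equation}\label{eq:same-record}
 t_k(x)=\tilde t_k(\tilde x)\quad\text{for all }k\in\bZ.
\end{equation}
Multiplying all the masses of a gas by one constant does not change its
motion.

\begin{proposition}[Canonical equivalence]\label{prop:canonical}
We have \(D=\tilde D\), and there is a germ of analytic diffeomorphism
\(\Phi\) with \(\Phi(x)=\tilde x\) and \(\tilde t_k\circ\Phi=t_k\) as germs,
for every \(k\). After the masses of \(\tilde\cG\) are multiplied by a common
constant, \(\Phi^*\tilde\theta=\theta\). In particular, \(\Phi\) preserves
Poisson brackets.
\end{proposition}

\begin{proof}
By full rank and Lemma~\ref{lem:generic}(b), the common record has
transcendence degree \(2D\) over \(\bF\), and also \(2\tilde D\). Choose a
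transcendence basis \(t_J=(t_k)_{k\in J}\). These times are local coordinates
at both points. Put \(\Phi=\tilde t_J^{-1}\circ t_J\). The coordinates of the
second gas are algebraic over \(\bF(\tilde t_J)\), so composition with
\(\Phi\) maps \(\cA_{\tilde x}\) into \(\cA_x\). The germ
\(\tilde t_k\circ\Phi-t_k\) vanishes at \(x\), and hence identically. We now
identify functions and tangent vectors by means of \(\Phi\).

Apply Corollary~\ref{cor:windows} to both points with the same \(T\). Two sets
of density greater than \(1/2\) have an infinite intersection. Hence there are
a constant \(C\) and a set \(\Pi\subset\bZ\), unbounded in both directions,
such that
\begin{equation}\label{eq:comparison}
 |\dd\tilde\phi_p\xi|\leq C|\dd\phi_p\xi|,\qquad
 p\in\Pi,\ \xi\in T_xX.
\end{equation}

Suppose that a covector \(\eta\) at \(x\) satisfies
\(|\eta(\xi)|\leq C'|\dd\phi_p\xi|\) for all \(\xi\) and all \(p\in\Pi\).
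Write \(\eta=\dd\theta(\zeta,\cdot)\). Since \(\dd\phi_p\) is symplectic,
\(|\dd\phi_p\zeta|\leq C'\) on \(\Pi\). Lemma~\ref{lem:neutral} gives
\(\zeta\in\bR(v,0)\), which means that \(\eta\) is a multiple of \(\dd H\).

We use this observation twice. First,
\(\dd\tilde H(\xi)=\ip{\tilde v(p)}{\delta\tilde v(p)}\), so
\eqref{eq:comparison} gives \(\dd\tilde H=\kappa\,\dd H\) at \(x\). The vector
\(\sigma=(0,v)\) rescales the velocities and satisfies
\(\dd t_k(\sigma)=-t_k\) for all \(k\). The same is true of \((0,\tilde v)\),
so the two vectors coincide by full rank. Evaluation on \(\sigma\) gives
\(\kappa=\tilde H/H\). Thus \(\dd(\tilde H/H)\) vanishes at \(x\). By
Lemma~\ref{lem:generic}(a), \(\tilde H/H\) is a constant germ in \(\cA_x\),
and so is an element of \(\bF\). Divide the masses of \(\tilde\cG\) by it.
Then \(\tilde H=H\).

Second, \(\ip{v(p)}{\delta q(p)}=\theta(\xi)+p\,\dd H(\xi)\) in either gas.
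Therefore
\[
 (\tilde\theta-\theta)(\xi)
 =\ip{\tilde v(p)}{\delta\tilde q(p)}-\ip{v(p)}{\delta q(p)}.
\]
By \eqref{eq:comparison}, \(\tilde\theta-\theta\) is a multiple of \(\dd H\)
at \(x\). It vanishes on \(\sigma\), so the multiple is zero.
Lemma~\ref{lem:generic}(a) extends the equality to a neighborhood of \(x\).
\end{proof}

\section{Recovery of the geometry}\label{sec:geometry}

We keep this identification and normalization. Equalities between quantities
of the two gases are understood as equalities of germs at \(x\).

\subsection{The flow generated by a collision time}

Fix a collision \(k'\), and use the coordinates \((q,v)\) of flight \(k'-1\).
Write \(n=n_{k'}\) and \(w=w_{k'}\). By \eqref{eq:linearized},
\(\dd t_{k'}=\ip{n}{\dd q+t_{k'}\dd v}/w\). The Hamiltonian flow of
\(t_{k'}\), with parameter \(s\), is therefore
\[
 \frac{\dd q}{\dd s}=\frac{t_{k'}n}{w},\qquad
 \frac{\dd v}{\dd s}=-\frac{n}{w}.
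\]
It fixes \(t_{k'}\), the contact point \(p=q+t_{k'}v\), and the tangential
velocity \(v_\parallel=v+wn\). The normal speed changes according to
\begin{equation}\label{eq:kick}
 w(s)^2=w^2+2s.
\end{equation}
By Proposition~\ref{prop:canonical}, this flow is the same for the two gases.

\begin{proposition}[Pair distances]\label{prop:distance}
For every \(k\), we have \(\rho_k=\tilde\rho_k\) and
\[
 R_k(q^k+tv^k)=\tilde R_k(\tilde q^k+t\tilde v^k)
 \quad\text{for all }t\in\bR.
\]
\end{proposition}

\begin{proof}
Let \(k'>k\) be such that no collision strictly between \(k\) and \(k'\)
involves a sphere of collision \(k\). Those two spheres follow the same lines
on flights \(k\) and \(k'-1\). Along the flow of \(t_{k'}\), put
\[
 \tau(s)=t_{k'}-t_k(s)>0,\qquad u(s)=\tau(s)w(s)>0.
\]
The line of flight \(k'-1\) meets \(c_k\) at \(p-\tau v_\parallel+un\). Hence
\begin{equation}\label{eq:conic}
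 |A-\tau B+uC|^2=\rho_k^2,
\end{equation}
where the vectors
\[
 A=\nabla R_k(p),\qquad B=P_kv_\parallel,\qquad C=P_kn
\]
do not depend on \(s\). By \eqref{eq:angles}, the number \(\alpha=|C|^2\)
depends only on the two pairs.

If the pairs are disjoint, then \(C=0\). The time \(\tau\) is a simple root of
a fixed equation, so \(\{t_k,t_{k'}\}=0\). If they share a sphere, then
\(\alpha>0\). A constant \(\tau\) would now force \(u\) to be constant,
contrary to \eqref{eq:kick}. Thus the first later collision that shares a
sphere with collision \(k\) is the first \(k'>k\) for which
\(\{t_k,t_{k'}\}\) is a nonzero germ. This index exists by recurrent
connectedness, and it is the same in the two gases. We fix it.

We next check that the conditions
\begin{equation}\label{eq:nondegenerate}
\begin{gathered}
 \ip{A}{C}\neq0,\qquad B\wedge C\neq0,\\
 \ip{A}{B}\ip{A}{C}\neq(|A|^2-\rho_k^2)\ip{B}{C}
\end{gathered}
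\end{equation}
hold on a dense subset of a neighborhood of \(x\). By analyticity, it is
enough that none of them fails identically. Use \((t_{k'},p,v)\) as
coordinates, with \(p\) on the wall \(c_{k'}\). If the pairs share exactly one
sphere, their relative positions vary independently, so \(A\) ranges over an
open subset of \(E_k\) while \(C\) stays fixed. If the pairs coincide, their
offsets differ, because a line cannot reenter a convex cylinder. Then \(C=n\)
and \(A=\rho_kn+e\), with a constant nonzero \(e\in E_k\), while \(n\) ranges
over an open subset of the unit sphere of \(E_k\). In both cases we can choose
\(p\) with \(\ip{A}{C}\neq0\) and \(A\wedge C\neq0\). Now add to
\(v_\parallel\) a small multiple of the component of \(A\) orthogonal to
\(C\). This vector lies in \(E_k\) and is orthogonal to \(n\), so it is also
added to \(B\). Each of the last two conditions in \eqref{eq:nondegenerate}
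fails for at most one multiple.

Start the flow at a point satisfying \eqref{eq:nondegenerate}. Completing the
square in \eqref{eq:conic} gives
\[
 u=h(\tau)+y,\qquad y^2=g(\tau),
\]
where
\[
 h=-\frac{\ip{A-\tau B}{C}}{\alpha},\qquad
 g=h^2-\frac{|A-\tau B|^2-\rho_k^2}{\alpha}.
\]
Since \(\tau(s)\) is analytic and not constant, we may use \(\tau\) as the
variable on some interval. The quadratic \(g\) is nonnegative there, and its
leading coefficient is \(-|B\wedge C|^2/\alpha^2<0\). It therefore has two
simple real roots, and \(y\) is not a rational function of \(\tau\). The other
two conditions in \eqref{eq:nondegenerate} say that
\begin{equation}\label{eq:derivative}
 h(0)\neq0,\qquad (g/h^2)'(0)\neq0.
\end{equation}

The second gas has the same function \(\tau(s)\) and gives
\(\tilde u=\tilde h+\tilde y\), with \(\tilde y^2=\tilde g\). Here
\(\tilde h\) and \(\tilde g\) are polynomials of degrees at most one and two.
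By \eqref{eq:kick},
\begin{equation}\label{eq:difference}
 \tilde u^2-u^2=\delta\tau^2,\qquad \delta=\tilde w^2-w^2.
\end{equation}
Expanding the squares shows that \(b=\tilde h\tilde y-hy\) is a polynomial.
Then \(\tilde h^2\tilde g=(b+hy)^2\) shows that \(bhy\) is a polynomial. As
\(y\) is not rational and \(h\neq0\), we have \(b=0\), and so
\(\tilde h^2\tilde g=h^2g\). The two roots of \(g\) have odd multiplicity on
the right. They must be roots of \(\tilde g\). Hence
\(\tilde g=\chi g\) and \(\tilde h^2=h^2/\chi\) for a constant \(\chi\neq0\).
Equation \eqref{eq:difference} becomes
\[
 (\chi-1)\big(g-h^2/\chi\big)=\delta\tau^2,
\]
an identity of polynomials. If \(\chi\neq1\), it gives
\(g/h^2=1/\chi+O(\tau^2)\), contrary to \eqref{eq:derivative}. Thus \(\chi=1\)
and \(\delta=0\). It follows that \(\tilde w=w\), \(\tilde g=g\) and
\(\tilde h=\pm h\). The minus sign, together with \(b=0\), would give
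\(\tilde u=-u\), which is impossible. Therefore the polynomial
\((u-h(\tau))^2-g(\tau)\) in two variables is the same for both gases.

Evaluate this polynomial at \(\tau=t_{k'}-t\) and \(u=\tau w\), where \(w\) is
the initial normal speed. The result is \(2f(t)/\alpha\), with
\[
 f(t)=R_k(q^k+tv^k)-\rho_k^2/2.
\]
Hence \(\tilde f(t)=\kappa f(t)\), where \(\kappa=\tilde\alpha/\alpha\) is a
positive constant. This holds on a dense set of starting points, and so near
\(x\). For fixed \(t\), the coordinates \((q^k+tv^k,v^k)\) are canonical, and
\[
 \{f(t),\partial_tf(t)\}=|\nabla R_k|^2=2f(t)+\rho_k^2.
\]
The same identity for the second gas gives
\(\kappa^2(2f+\rho_k^2)=2\kappa f+\tilde\rho_k^2\). Since \(f\) is not
constant, \(\kappa=1\) and \(\tilde\rho_k=\rho_k\).
\end{proof}

\subsection{Passage through a collision}

Let \(\cP_k\) be the vector space of pairs \((F,\tilde F)\) of polynomials of
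degree at most two, on \(Z\) and \(\tilde Z\), such that
\[
 F(q^k+tv^k)=\tilde F(\tilde q^k+t\tilde v^k)
 \quad\text{for all }t\in\bR.
\]
We write \(F_t\) for the germ on the left, and put
\(F*G=\ip{\nabla F}{\nabla G}\).

\begin{proposition}[A common algebra]\label{prop:algebra}
The space \(\cP_k\) does not depend on \(k\). It is closed under the product
\(*\), applied in each component. It contains \((1,1)\) and all the pairs
\((R_j,\tilde R_j)\), \(j\in\bZ\).
\end{proposition}

\begin{proof}
Closure follows from \((F*G)_t=\{F_t,\partial_tG_t\}\).
Proposition~\ref{prop:distance} gives \((R_k,\tilde R_k)\in\cP_k\). The time
derivative of \((R_k)_t\) at \(t_k\) is \(\rho_kw_k\), so
\(w_k=\tilde w_k\). The reflection rule gives
\[
 R_k(q^{k-1}+tv^{k-1})=R_k\big(q^k+(2t_k-t)v^k\big).
\]
Thus \((R_k,\tilde R_k)\) also belongs to \(\cP_{k-1}\).

Use the coordinates \((q,v)\) of flight \(k-1\), and put \(q_t=q+tv\) for a
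fixed real \(t\). In the canonical coordinates \((q_t,v)\), the operator
\(\mathcal D_t=\{(R_k)_t,\cdot\}\) differentiates with respect to \(v\) in the
direction \(\nabla R_k(q_t)\). For real \(t,t',s\), Taylor's formula gives
\begin{equation}\label{eq:taylor}
 \sum_{j=0}^2\frac{s^j}{j!}\mathcal D_t^{\,j}F_{t'}
 =F\big(q_t+(t'-t)(v+s\nabla R_k(q_t))\big).
\end{equation}
If \((F,\tilde F)\in\cP_{k-1}\), the left side is the same for the two gases.
So is the right side, at every point near \(x\) and for all \(t,t',s\). At
each such point, take \(t=t_k\) and \(s=2w_k/\rho_k\). These values agree in
the two gases, and the right side becomes \(F(q^k+t'v^k)\). Hence
\(\cP_{k-1}\subset\cP_k\). Starting from flight \(k\) and taking
\(s=-2w_k/\rho_k\) gives the reverse inclusion.
\end{proof}

\subsection{Positions, labels and masses}

\begin{proposition}[Two-sided reconstruction]\label{prop:two-sided}
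Good points satisfying \eqref{eq:same-record} are similar.
\end{proposition}

\begin{proof}
Write \(\cP\) for the common space, and say that \(F\) \emph{occurs} if it is
the first component of a pair in \(\cP\). For distinct \(i,j,r\),
\begin{equation}\label{eq:product}
\begin{split}
 &|q_i-q_j-\ell|^2*|q_r-q_j-\ell'|^2\\
 &\qquad=\frac4{m_j}(q_i-q_j-\ell)\cdot(q_r-q_j-\ell').
\end{split}
\end{equation}
Choose the lifts of \(x\) so that a spanning tree of collisions has zero
offsets. Then \(|q_i-q_j|^2\) occurs for each edge of the tree. By
\eqref{eq:product}, if it occurs for \(\{i,j\}\) and \(\{r,j\}\), it also
occurs for \(\{i,r\}\). It therefore occurs for every pair. Subtraction shows
that \(\ell\cdot(q_i-q_j)\) occurs for every wall \((i,j,\ell)\) met by the
trajectory. For \(r\neq i,j\), its product with \(|q_r-q_j|^2\) is
\((2/m_j)\,\ell\cdot(q_r-q_j)\). The offsets span \(\bR^d\), so every linear
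function on \(Z\) occurs.

Take orthonormal linear coordinates \(z_1,\ldots,z_D\) on \(Z\). Their
partners \(\tilde z_j\) are affine, because \(\partial_t^2(\tilde z_j)_t=0\)
on an open set of velocities. The gradients of the partners are orthonormal,
because \(\cP\) is closed under \(*\). Since \(D=\tilde D\), we obtain one
affine isometry \(U:Z\to\tilde Z\) such that
\begin{equation}\label{eq:isometry}
 \tilde q^k+t\tilde v^k=U(q^k+tv^k),\qquad \tilde R_k\circ U=R_k
\end{equation}
for all \(k\) and \(t\). Its linear part maps \(E_k\) onto \(\tilde E_k\).
Hence \(d=\tilde d\), and then \(N=\tilde N\).

This linear part gives a bijection between the edges of the two collision
graphs. Two distinct edges share a vertex exactly when their spaces are not
orthogonal. Three distinct edges form a triangle exactly when the sum of their
spaces is not direct. Both properties are preserved, and we conclude as in
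Whitney's theorem \cite{Whitney}. The edges at a vertex of degree at least two
are sent to pairwise adjacent edges without a triangle. These have a unique
common vertex. Applying this also to the inverse gives a bijection between the
vertices of degree at least two that preserves incidence. Every edge contains
such a vertex, because the graphs are connected and \(N\geq3\). The bijection
therefore extends to the leaves. After relabeling, collision \(k\) involves
the same pair in both gases.

Put \(\beta=\tilde a/a\). The equality \(\rho_k=\tilde\rho_k\) gives
\(\tilde\mu_{ij}=\mu_{ij}/\beta^2\) on every edge. By \eqref{eq:isometry},
for \(\tilde q=Uq\) and the offsets \(\ell,\tilde\ell\) of any collision of
\(i\) and \(j\),
\begin{equation}\label{eq:scaled}
 |\tilde q_i-\tilde q_j-\tilde\ell|^2=\beta^2|q_i-q_j-\ell|^2,
 \qquad q\in Z.
\end{equation}
The linear part \(u\mapsto\tilde u\) of \(U\) thus satisfies
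\(\tilde u_i-\tilde u_j=\beta O_{ij}(u_i-u_j)\), with \(O_{ij}\) orthogonal.
For adjacent edges \(\{i,j\}\) and \(\{r,j\}\), compare the quadratic parts of
\eqref{eq:product} in the two gases. Since \(U\) preserves \(*\), this gives
\[
 O_{ij}^\top O_{rj}=\frac{\beta^2\tilde m_j}{m_j}\,I.
\]
A positive multiple of the identity is orthogonal only if it is the identity.
By connectedness, all \(O_{ij}\) equal one map \(O\). Moreover,
\(\tilde m_j=m_j/\beta^2\) at every vertex of degree at least two. The
relation between the reduced masses extends this to the leaves.

It follows that \((Uq)_i=\beta Oq_i+b_i\), with \(\sum_im_ib_i=0\). Equation
\eqref{eq:scaled} gives \(\tilde\ell=\beta O\ell+b_i-b_j\) at each collision.
Choose the lifts of \(\tilde x\) so that the offsets of the tree collisions
vanish. This changes only the translation part of \(U\). Now \(b_i=b_j\) along
the tree, and so every \(b_i\) is zero. Therefore
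\(\tilde q_i(t)=\beta Oq_i(t)\) and
\(\tilde\Lambda_{\tilde x}=\beta O\Lambda_x\).
\end{proof}

\section{Prediction, finite windows and point process models}
\label{sec:consequences}

\subsection{Half-lines and the proof of the main theorem}

\begin{proposition}[Predictability]\label{prop:predict}
Give the disjoint union of \(X/\Gamma\) and \(\tilde X/\tilde\Gamma\) the
average of the two equilibrium probabilities. Almost surely, the whole record
is a measurable function of its part in \((0,\infty)\). It is also a
measurable function of its part in \((-\infty,0)\).
\end{proposition}

\begin{proof}
Let \(Y_t\) be the part of the record in \((t,\infty)\). By
Corollary~\ref{cor:windows} and Lemma~\ref{lem:generic}(b), the coordinates of
a good point are algebraic over \(\bF(t_1,t_2,\ldots)\). Only countably many
good points therefore share a value of \(Y_0\), and the conditional law of the
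initial point given \(Y_0\) is atomic. Let \(p_t(x)\) be the conditional
probability of the single point \(x\), given \(Y_t\). Then \(p_0>0\) almost
surely, and invariance of the measure gives \(p_t=p_0\circ\phi_t\).

For \(t<0\), the variable \(Y_0\) is a function of \(Y_t\). Hence
\[
 p_0(x)=p_t(x)\,\bP\{Y_t=Y_t(x)\mid Y_0=Y_0(x)\}.
\]
Thus \(p_0\leq p_t\), while the two have the same expectation. They are equal
almost surely, and the conditional probability on the right is one. So \(Y_t\)
is a function of \(Y_0\). Let \(t\to-\infty\) through the integers. Reversing
time proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let \(X^*\) and \(\tilde X^*\) consist of the good points at which the
function in Proposition~\ref{prop:predict} recovers the whole record from its
positive part. Equality of the positive times then implies
\eqref{eq:same-record}, and Proposition~\ref{prop:two-sided} applies.
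\end{proof}

\subsection{Finite observation windows}

When the gas is known, the competing trajectory may be any regular one with
bounded energy.

\begin{theorem}[Reconstruction from finitely many times]\label{thm:finite}
Fix a gas. For almost every \(x\) and every \(H_0<\infty\), there is
\(T<\infty\) with the following property. Every regular \(x'\in X\) with
\(H(x')\leq H_0\), and with the same collision times as \(x\) in \((0,T]\), is
similar to \(x\).
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to two copies of the gas, and let \(X^*\) be the
intersection of the two sets constructed in its proof. Let \(J\) be a set of
\(2D\) positive indices. The map \(t_J\) is locally smooth, and its source and
target have equal dimension. It sends the regular points outside \(X^*\) at
which it is defined to a null set \(W_J\subset\bR^{2D}\). The points with
invertible \(\dd t_J\) and \(t_J\in W_J\) form a null set. Take \(x\in X^*\)
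outside these sets for all \(J\).

Choose \(J\) with \(\dd t_J(x)\) invertible, and let \(K=\max J\). Consider a
regular \(x'\) with \(H(x')\leq H_0\) and the same first \(K\) positive times.
Since \(t_J(x')\notin W_J\), we have \(x'\in X^*\).
Lemma~\ref{lem:generic}(b) shows that \(\dd t_J(x')\) is invertible. Modulo
\(\Gamma\), the energy bound leaves finitely many choices for the first \(K\)
walls. For each choice, contact at the prescribed times is a system of
polynomial equations in the initial point, and \(x'\) is an isolated solution.
A real algebraic set has finitely many isolated points \cite{BCR}. There are
thus finitely many candidates modulo \(\Gamma\). By Theorem~\ref{thm:main},
each is either similar to \(x\) or has a different record on some finite
window. Take \(T\geq t_K\) beyond all these windows.
\end{proof}

\subsection{Identical spheres in a cubic box}

The next statement is the only one that uses ergodicity. Sim\'anyi
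\cite{Simanyi2009,Simanyi2013} proved that the flow of identical hard spheres
in a cubic periodic box of dimension at least two is ergodic on each energy
shell of \(X/\Gamma\), provided that \(Q/\Gamma\) is connected.

\begin{corollary}[Recovery of the box]\label{cor:box}
Suppose that the masses are equal, \(\Lambda=L\bZ^d\), and \(Na<L\). Then
\(\Lambda_x=\Lambda\) for almost every \(x\). For two gases of this kind, the
sets in Theorem~\ref{thm:main} can be chosen so that equal records give
\(a/L=\tilde a/\tilde L\) and \(O\) is a symmetry of the cube.
\end{corollary}

\begin{proof}
We check connectedness by the argument of \cite{BBK}. Let \(\epsilon(q)\) be
the least distance between centers on the torus, and suppose that
\(0<\epsilon(q)\leq a\). A simple cycle of pairs at that distance has length
at most \(Na<L\), so it cannot wind around the torus. Each cluster of such
pairs can therefore be lifted and dilated, which increases all the least
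distances to first order. A partition of unity gives a vector field that
increases \(\epsilon\) wherever \(0<\epsilon\leq a\). Since \(d\geq2\), any
two configurations are joined by a path of distinct centers. The flow of the
vector field moves that path into \(\{\epsilon>a\}\), and its endpoints stay
in this set. Hence \(Q/\Gamma\) is connected.

Place \(N-2\) spheres at rest on the second coordinate axis, at the points
\(jL/N\), \(1\leq j\leq N-2\). Let the other two move along the first axis
with opposite velocities. They collide repeatedly, and successive offsets
differ by \(\pm Le_1\). Two such collisions persist on an open set of initial
points, which almost every trajectory visits by ergodicity. Thus
\(Le_1\in\Lambda_x\), and likewise for the other axes. Finally,
\(\beta O(L\bZ^d)=\tilde L\bZ^d\) forces \(\beta=\tilde L/L\) and makes \(O\)
a signed permutation.
\end{proof}

\subsection{Models with a conditional intensity}

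By Proposition~\ref{prop:predict}, the next collision time of an equilibrium
gas is a function of the infinite past of the total count. This count
therefore has no conditional intensity. A simpler obstruction applies on
finite windows, and to every subset count in the sense of \cite{Source}.

\begin{proposition}[Separation from intensity models]\label{prop:singular}
Let \(N_A\) record the collisions of a set \(A\) of pairs in an equilibrium
gas. Let \(M\) be a simple point process that has a conditional intensity with
respect to some filtration. The total variation distance between their laws on
\((0,t]\) is at least
\[
 \bP\{N_A(0,t]>2d(N-1)\}.
\]
\end{proposition}

\begin{proof}
All collision times are algebraic over the field generated over \(\bF\) by the
\(2D\) initial coordinates. Any \(2D+1\) of them are thus algebraically
dependent over \(\bF\). Let \(T_1<T_2<\cdots\) be the positive event times of
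\(M\), and put \(T_0=0\). The set of \(s>T_j\) that are algebraic over
\(\bF(T_1,\ldots,T_j)\) is predictable and countable. The intensity integrates
to zero over it, so almost surely it contains no event \cite{Bremaud}. The
times \(T_j\) are therefore algebraically independent. The event that there
are more than \(2D\) points, and that the first \(2D+1\) are dependent, has
the displayed probability for the gas and probability zero for \(M\).
\end{proof}

This covers the positive Hawkes, clipped signed and latent state models of
\cite{Source}. If \(\omega\) is the mean collision rate per sphere, the total
count has mean \(N\omega t/2\), which reaches \(2d(N-1)\) before
\(\omega t=4d\). There is no conflict with kinetic theory. The obstruction
uses exact times, and for a tagged particle the required number of collisions
diverges with \(N\).

\section{Conclusion}\label{sec:conclusion}

For the periodic gases of Sec.~\ref{sec:model}, at any admissible density, the
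exact and unlabeled collision times determine almost every trajectory up to
similarity. The comparison may be made with any second gas of the same class,
so the dimension, particle number and mass ratios are determined as well. For
a known gas with a known energy bound, finitely many times suffice. The pair
labels and the velocities, which reduced models treat as marks or as latent
variables, are thus functions of the total count up to these symmetries.

Two questions remain open. The first is quantitative. We have not bounded the
window in Theorem~\ref{thm:finite} or the effect of timing errors. A count of
dimensions requires at least \(2d(N-1)\) collisions, and it would be of
interest to know whether a number proportional to \(N\) suffices for most
particles of a dilute gas. The second is whether the collision times of one
tagged particle determine the gas. The proofs of Propositions~\ref{prop:rank}
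and~\ref{prop:distance} use every collision and do not cover that case.

\end{document}
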